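# The Exact Exponential Cost of Latent Multi-Hop Reasoning with Untied Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent multi-hop reasoning is the task of composing $k$ memorised facts without writing down the intermediate steps. Experiments indicate that its training cost grows exponentially in $k$, even when every atomic fact is in the training set. Known hardness results do not apply in this situation, since a learner holding the facts could simply compose them. We ask: (1) *Can the exponential cost be unavoidable even when all facts are given?* and (2) *If so, what is its exponent?* We answer both for models with untied input and output embeddings, trained with noisy gradients on a random knowledge base of $n$ entities and $r\ge2$ bijective relations. The symmetry of such models hides the correspondence between input and output tokens. We show that, whatever the architecture, the optimal gradient budget is $r^{(1/2+o(1))k}$ for $\log n\ll k\ll n$. The same budget suffices with no facts at all, so the facts do not improve the exponent. Finally, we show that one recurrent network obeys this lower bound when untied and answers every question after a single gradient step when tied.

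## 1 Introduction

A language model that knows the teacher of Alice and the mother of that teacher should be able to name the mother of Alice's teacher. Without a chain of thought, models often fail to do so [3, 18]. Longer chains are harder still: Yao et al. [20] train transformers on all atomic facts together with $k$-hop questions, and find that the number of questions required grows exponentially in $k$.

This growth lacks a theoretical account. The analysis in [20] concerns the depth needed to represent a solution. Analyses of the training failure treat one-layer models and two hops [10, 21]. Statistical query (SQ) lower bounds for composition withhold the atomic facts [7, 19], and they have to: an unrestricted learner that sees the facts needs no $k$-hop data. A lower bound must therefore use some property of the model being trained.

**Main contributions.** We show that untied embeddings are such a property, and we determine the resulting cost. Training an untied model commutes with relabelling its outputs while leaving its inputs fixed. The model must then learn which output token corresponds to which input token, and the atomic facts say nothing about this correspondence.

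Our first contribution is a lower bound (Theorem 8). Every learner with this symmetry needs a gradient budget of at least $r^{(1/2-\varepsilon)k}/n$, up to constants and as long as $k=o(n)$. The learner may have any depth, width or recurrence, exact access to all facts, and gradients averaged over all $k$-hop questions. The main technical step shows that a random walk on pairs of entities contracts at rate $r^{-1/2+\varepsilon}$, for all but an exponentially small fraction of the relevant pairs of correspondences.

Our second contribution shows that the exponent is exact for every $r\ge2$ (Theorem 9) and that the symmetry assumption cannot be dropped (Proposition 11). Together, the results give an exponential separation between the tied and untied versions of one architecture.

## 2 Previous and related work

**Latent composition.** Zhu et al. [21] derive the reversal curse and the need for a chain of thought from the training dynamics of one-layer models. Lin et al. [10] attribute the two-hop failure to a missing identification of input and output tokens. They prove, for a one-layer model, that identity examples repair it. We use the same diagnosis, and measure how hard it is to learn the identification from long questions. Ravfogel et al. [17] study the capacity needed for multi-hop recall. Embedding tying is studied in [16], and the composition of bilinear relation models in [8].

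**Hardness of composition.** Wang et al. [19] prove an exponential SQ bound for a $k$-fold composition task, and show that adding easier examples makes it learnable. The closest result to ours is by Giapitzakis et al. [7]. They construct $n$-state semiautomata over an alphabet of size $\Omega(n^3\log n)$ whose pairwise correlations are at most $(1-\frac1{2n})^k$. We borrow their description of correlations by a walk on pairs. In our setting the one-step facts are given, two relations suffice, and the exponent is exact.

**Lower bounds from symmetry.** Equivariance of training is a known source of sample lower bounds [9, 13]. Abbe and Boix-Adserà [1] use it to reduce the learning of one target by noisy gradient descent to the learning of its orbit. We follow this scheme, together with the comparison to random labels of [2] and a correlation argument in the style of [6].

**Random permutations.** We use the fixed-point calculus of Nica [14] and Linial and Puder [11], and the polynomial method of Chen et al. [5]. Bordenave and Collins [4] prove strong convergence for tensor squares of random permutations. Our operator has two different but dependent tensor factors, and we need exponentially small exceptional sets, so we prove the required estimates directly.

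## 3 Learning multi-hop composition

**Notation.** Let $[n]=\{1,\dots,n\}$ be the entities and $[r]$ the relations, with $r\ge2$ fixed. We identify permutations with their matrices. A *knowledge base* is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)\in S_n^r$, whose *atomic facts* are the triples $(x,a,\sigma_a(x))$. We write
$$\sigma_w=\sigma_{w_k}\cdots\sigma_{w_1}\quad(w\in[r]^k),\qquad \pi\sigma=(\pi\sigma_1,\dots,\pi\sigma_r)\quad(\pi\in S_n).$$
A *question* is a pair $(x,w)\in\mathcal Q=[n]\times[r]^k$, and its answer is $f^\sigma(x,w)=\sigma_w(x)$.

For $f:\mathcal Q\to[n]$, $\mathbb E_f$ denotes the average over triples $(x,w,y)$ with $(x,w)$ uniform and $y=f(x,w)$. Under $\mathbb E_0$, the label $y$ is instead uniform and independent. Constants $c,C>0$ depend only on $r$ and on the parameters $\varepsilon$ or $J$ below. The proofs are in Appendices A–C.

**Formalising training.** An *instance* is a pair $(\tau,f)$ consisting of a table of facts $\tau\in S_n^r$ and a target $f:\mathcal Q\to[n]$.

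**Definition 1 (Gradient learner).** A gradient learner is a randomised procedure that receives $\tau$ and runs for $T$ rounds. In round $t$ it adaptively chooses a function $\varphi_t:\mathcal Q\times[n]\to\mathbb R^{p_t}$, of any dimension, with $\mathbb E_0\|\varphi_t\|^2\le1$. It receives $\mathbb E_f\varphi_t$ plus independent $\mathcal N(0,\nu^2I)$ noise. It finally outputs a predictor $h:\mathcal Q\to[n]$. Its *budget* is $B=T/\nu^2$, and its *accuracy* is the fraction of questions on which $h=f$.

For example, take $T$ steps of gradient descent with per-example gradients clipped to norm $R$ and noise of standard deviation $\nu R$ in each coordinate. This has budget $T/\nu^2$. Training on the atomic facts is free and noiseless.

The *expected accuracy* of a learner is taken over its run on $(\sigma,f^\sigma)$, with $\sigma$ uniform in $S_n^r$.

## 4 Symmetries of untied models

Entities index both the inputs and the outputs of a model. If the two embeddings are tied, training commutes with applying one permutation to both. If they are untied, it commutes with the larger group $S_n\times S_n$, which relabels them separately. We only need the second factor.

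**Definition 2 (Answer symmetry).** A learner is *answer-symmetric* if the following holds for every instance $(\tau,f)$ and every $\pi\in S_n$. Its output on $(\pi\tau,\pi\circ f)$ has the law of $\pi\circ h$, where $h$ is its output on $(\tau,f)$.

An *untied model* has logits $\langle U_y,F_\theta(x,w)\rangle$ for $y\in[n]$, where $F_\theta$ is any network. It predicts the largest logit, breaking ties at random. The initial $\theta$ is arbitrary and may be pretrained. Given $\theta$, the initial vectors $U_1,\dots,U_n$ are exchangeable.

**Proposition 3 (Untied training is answer-symmetric).** Train an untied model with the cross-entropy loss on the answer. Use any fixed schedule of exact gradients on atomic facts and clipped, noisy population gradients on $k$-hop questions. Use any update rule that commutes with permuting $U_1,\dots,U_n$, such as gradient descent, momentum or AdamW. The result is an answer-symmetric gradient learner.

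The proof also covers tied embeddings and a loss on every token, provided that an entity has different tokens as a subject and as an object, and the object tokens are initialised exchangeably.

The symmetry inserts an unknown permutation between consecutive hops.

**Lemma 4 (Symmetry hides the correspondence).** Let $\tau\in S_n^r$ and $\beta\in S_n$ be independent and uniform, and set
$$f_\beta(x,w)=\beta^{-1}(\beta\tau)_w(x)=\tau_{w_k}\,\beta\,\tau_{w_{k-1}}\cdots\beta\,\tau_{w_1}(x).\tag{1}$$
The expected accuracy of an answer-symmetric learner equals its mean accuracy on $(\tau,f_\beta)$.

There are only $n!$ candidates for $\beta$, so $O(n\log n)$ labelled questions contain enough information to predict accurately. We will show that gradients expose exponentially little of this information.

## 5 A training bound for untied models

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. Let $\mathcal H=\{X\in\mathbb R^{n\times n}:X=\Pi X\Pi\}$, with the Frobenius inner product, and let $\mathcal H_0$ be its traceless subspace. Two knowledge bases reading the same random relation define the *pair walk*
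$$M_{\sigma,\sigma'}(X)=\frac1r\sum_{a=1}^r\sigma_aX\sigma_a'^{\top},\qquad X\in\mathcal H .$$
Its operator norm is at most $1$. The walk $M_{\sigma,\sigma}$ fixes $\Pi$ and preserves $\mathcal H_0$. We study blocks of $J$ steps, where $J$ is a constant large enough that
$$\lambda:=2(J+1)\,r^{-(J-1)/2}<1 .$$

**Lemma 5 (Pair walks contract).** For independent uniform $\sigma\in S_n^r$ and $\gamma\in S_n$,
$$\Pr\big(\|M_{\sigma,\sigma}^J|_{\mathcal H_0}\|>\lambda\big)\le Cn^{-1/2},\qquad \Pr\big(\|M_{\sigma,\gamma\sigma}^J\|>\lambda\big)\le Cn^{-1/2}.$$

A polynomial failure probability only yields a polynomial lower bound. It also cannot be avoided, since the relations share a fixed point with probability of order $n^{1-r}$. The next lemma shows that essentially every failure of a pair is caused by a defect of one of its two members.

Call $\sigma$ *good* if
$$\|M_{\sigma,\sigma}^J|_{\mathcal H_0}\|\le\lambda\qquad\text{and}\qquad\Pr\nolimits_\gamma\big(\|M_{\sigma,\gamma\sigma}^J\|\le\lambda\big)\ge\tfrac12 .$$
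By Lemma 5 and Markov's inequality, $\sigma$ is good with probability $1-O(n^{-1/2})$.

**Lemma 6 (Good pairs fail exponentially rarely).** If $\sigma$ is good, then
$$\Pr\nolimits_\gamma\big(\gamma\sigma\text{ is good and }\|M_{\sigma,\gamma\sigma}^J\|>6\lambda\big)\le2e^{-cn}.$$

Given $\varepsilon\in(0,\frac12)$, fix $J$ such that $6\lambda\le r^{-(1/2-\varepsilon)J}$, and put
$$\Lambda=n\big(r^{J/2}\,r^{-(1/2-\varepsilon)k}+2e^{-cn}\big).$$

**Lemma 7 (True and random labels give nearly equal gradients).** For every $\tau$ and every vector-valued $\varphi$,
$$\mathbb E_\beta\Big[\mathbf 1\{\beta\tau\text{ is good}\}\,\big\|\mathbb E_{f_\beta}\varphi-\mathbb E_0\varphi\big\|^2\Big]\le\Lambda\,\mathbb E_0\|\varphi\|^2 .$$

Lemmas 4 and 7 give our main result.

**Theorem 8 (Answer-symmetric learners need an exponential budget).** For every $r\ge2$ and $\varepsilon\in(0,\frac12)$ there are $c,C>0$ with the following property. For all $n$ and $k$, every answer-symmetric gradient learner of budget $B$ has expected accuracy at most
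$$Cn^{-1/2}+C\sqrt{(1+nB)\big(r^{-(1/2-\varepsilon)k}+e^{-cn}\big)} .$$

*Proof idea:* A run in which the $k$-hop labels are random is independent of $\beta$. By Lemma 7, the true run is close to it in total variation unless $B$ is of order $1/\Lambda$.

## 6 Attaining and escaping the bound

### 6.1 A matching learner

The square of a random permutation fixes a given point with probability $2/n$, about twice the probability of any other outcome. The answer to a question whose word has the form $uuv$ is therefore biased towards the answer for the short word $v$. When $|v|\le3$, such words make up a fraction of order $r^{-k/2}$ of all words.

**Theorem 9 (Repeated words attain the exponent).** For $k\ge20\log_rn$ there is an answer-symmetric gradient learner of budget at most $Cn^4\log n\cdot r^{k/2}$ that answers every question correctly with probability $1-O(n^{-1/2})$. It never reads the atomic facts.

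**Corollary 10 (The exact exponent).** Let $n\to\infty$ with $\log n=o(k)$ and $k=o(n)$. For any fixed target accuracy in $(0,1)$, the optimal budget of an answer-symmetric gradient learner is $r^{(1/2+o(1))k}$. This holds both with and without access to the atomic facts.

### 6.2 Tied embeddings

Consider the recurrent network whose vector of logits is
$$U^\top W_{w_k}\cdots W_{w_1}Ee_x,\qquad E,U\in\mathbb R^{d\times n},\quad W_a\in\mathbb R^{d\times d},\quad d\ge n.\tag{2}$$
Initialise $W_a=0$, and draw each embedding uniformly among matrices with orthonormal columns. If $U$ and $E$ are separate and independently initialised, Proposition 3 and Theorem 8 apply under every training schedule. Tying them removes the cost.

**Proposition 11 (Tied embeddings compose without $k$-hop data).** Tie $U=E$ in (2). Run gradient descent on all parameters, with any positive step sizes, on the mean cross-entropy of the atomic facts. For every $\sigma$, after every step $t\ge1$, the network answers all questions of all lengths correctly.

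## 7 Conclusions

For untied models, latent $k$-hop reasoning requires a gradient budget that is, to leading exponential order, the square root of the number of relation sequences. No choice of backbone lowers this exponent, and neither does perfect knowledge of the facts.

**Limitations.** Theorem 8 concerns noisy gradients and random bijective relations. It is not a sample lower bound for exact-arithmetic SGD. The GPT-2 experiments of [20] use one token per entity and a loss on every position, so Proposition 3 does not cover them. By Proposition 11, a lower bound for such tied settings would have to use further properties of the architecture. The learner of Theorem 9 is purpose-built, and its queries are bounded in mean square rather than clipped. Ordinary networks may need a larger budget.

## A Proofs for Section 4 – Answer symmetry

**Proof of Proposition 3.** After division by the clipping radius, each per-example gradient has norm at most $1$. It is therefore a valid query.

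Let $\pi$ act on parameters by fixing $\theta$ and setting $(\pi U)_{\pi(y)}=U_y$. This action is orthogonal. The loss of $(\theta,\pi U)$ on label $\pi(y)$ equals the loss of $(\theta,U)$ on label $y$. The corresponding gradients, clipped or not, are thus related by $\pi$.

The laws of the initialisation and of the noise are invariant under $\pi$. We may therefore couple the run on $(\pi\tau,\pi\circ f)$ with the run on $(\tau,f)$ by applying $\pi$ to both. The update rule commutes with $\pi$, so by induction all iterates are related by $\pi$. So are the final predictors. ∎

**Proof of Lemma 4.** The knowledge base $\sigma=\beta\tau$ is uniform and independent of $\beta$, and $(\tau,f_\beta)=(\beta^{-1}\sigma,\beta^{-1}\circ f^\sigma)$. The output on this instance has the law of $\beta^{-1}\circ h$, where $h$ is the output on $(\sigma,f^\sigma)$. Relabelling both predictor and target preserves accuracy. ∎

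## B Proofs for Section 5 – Pair walks and the lower bound

### B.1 Contraction of pair walks

We use Markov's inequality for polynomials: if $P$ has degree at most $D$ and $I$ is an interval, then $\sup_I|P'|\le 2D^2|I|^{-1}\sup_I|P|$.

**Proof of Lemma 5.** We treat both claims together. Consider the free group on $\mathsf s_1,\dots,\mathsf s_r,\mathsf t$, and evaluate its elements at $\sigma_1,\dots,\sigma_r,\gamma$. For a word $g$ in the $\mathsf s_a$, define $\psi(g)$ and $\delta$ as follows.

- In the *diagonal case*, $\psi(g)=g$ and $\delta=1$, and we work on $\mathcal H_0$.
- In the *twisted case*, $\psi$ substitutes $\mathsf t\mathsf s_a$ for $\mathsf s_a$ and $\delta=0$, and we work on $\mathcal H$.

Setting $\mathsf t=1$ in $\psi(g)$ recovers $g$. Hence $\psi(g)$ is trivial, or a proper power, only if $g$ is.

The map $\rho(g):X\mapsto gX\psi(g)^\top$ is an orthogonal representation. Writing $\operatorname{fix}$ for the number of fixed points,
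$$\operatorname{tr}\rho(g)=(\operatorname{fix}g-1)(\operatorname{fix}\psi(g)-1)-\delta .$$
Let $M$ be the walk in question and let $H=M^J(M^J)^*$. Then $0\preceq H\preceq I$, and $H^\ell$ is the average of $\rho(G_\ell)$ over
$$G_\ell=u_1v_1^{-1}\cdots u_\ell v_\ell^{-1},$$
where the $u_i,v_i$ are independent uniform positive words of length $J$ in the $\mathsf s_a$. Put $\zeta=\lambda^2/4=(J+1)^2r^{-(J-1)}$. We must bound $\Pr(\|H\|>4\zeta)$.

([1] *Expected traces*) Let $g$ be non-trivial, with $|g|+|\psi(g)|\le L\le n$. Let $g_1,g_2$ be the cyclic reductions of $g,\psi(g)$. Draw each as a cycle of directed edges labelled by generators, an inverse letter being an edge traversed backwards.

A fixed point of $g_i$ is the same as a map from the vertices of its cycle to $[n]$ that respects every edge. Group these maps by their fibres: identify vertices with equal images, and merge edges with equal label, tail and head. The quotient $\Gamma$ is *folded*, meaning that each label enters and leaves each vertex at most once.

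Suppose $\Gamma$ has $v$ vertices and $e$ edges, of which $e_a$ carry label $a$. With $z=1/n$ and $(n)_j$ the falling factorial, its expected contribution is
$$\frac{(n)_v}{\prod_a(n)_{e_a}}=z^{e-v}\,\frac{\prod_{i<v}(1-iz)}{\prod_a\prod_{i<e_a}(1-iz)}.\tag{3}$$
Summing (3) over the folded quotients of one cycle gives $\mathbb E\operatorname{fix}g_i$. Summing over those of the disjoint union of the two cycles gives $\mathbb E[\operatorname{fix}g_1\operatorname{fix}g_2]$.

The words are cyclically reduced, so every vertex of $\Gamma$ has degree at least $2$. Thus $e\ge v$, with equality exactly when $\Gamma$ is a disjoint union of cycles. It follows that
$$z^2\,\mathbb E\operatorname{tr}\rho(g)=\frac{P_g(z)}{Q(z)},\qquad Q(z)=\prod_{i<L}(1-iz)^{r+1},\tag{4}$$
where $P_g$ is a polynomial of degree at most $D:=(r+2)L+2$. As $z\to0$, this function equals $\kappa(g)z^2+O(z^3)$, with $\kappa(g)=\lim_n\mathbb E\operatorname{tr}\rho(g)$. For trivial $g$, the left side of (4) is $(1-z)^2-\delta z^2$, so (4) still holds.

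([2] *The constant term*) Only quotients with $e=v$ contribute to $\kappa(g)$. In such a quotient each word cycle maps locally injectively onto a cycle, and hence covers it.

Let $N_i$ count these quotients for $g_i$ alone. They correspond to the ways of writing $g_i=h^m$ with $m\ge1$. So $N_i\le L$, and $N_i=1$ unless $g_i$ is a proper power.

For the union, the two images are either disjoint, in $N_1N_2$ ways, or equal, in $N'$ ways. A quotient of the second kind is determined by the quotient of the first cycle and the image of one vertex of the second. Hence $N'\le L^2$, and
$$\kappa(g)=(N_1-1)(N_2-1)+N'-\delta,\qquad|\kappa(g)|\le3L^2 .$$

Call $g$ *exceptional* if it is trivial, or a proper power, or if the letters of $g_1$ alternate in sign around the cycle. We claim that $\kappa(g)=0$ for all other $g$. For such $g$ we have $N_1=N_2=1$, and $N'$ counts isomorphisms between the two labelled cycles.

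In the diagonal case these are automorphisms. The automorphisms of a connected folded graph act freely, so a non-trivial one would give a smaller cycle quotient and contradict $N_1=1$. Hence $N'=1=\delta$.

In the twisted case, apply $\psi$ to the cyclic word $g_1$. This inserts $\mathsf t$ between consecutive positive letters and $\mathsf t^{-1}$ between consecutive negative letters. After cancelling $\mathsf t^{-1}\mathsf t$, it inserts nothing between letters of opposite sign. The result is cyclically reduced. Since $g_1$ does not alternate, $g_2$ contains $\mathsf t^{\pm1}$, whereas $g_1$ does not. Hence $N'=0=\delta$, and the claim follows.

([3] *Exceptional words are rare*) We show that
$$\Pr(G_\ell\text{ is exceptional})\le(J\ell+2)^2\zeta^\ell.\tag{5}$$
The word $G_\ell$ consists of $2\ell$ blocks of constant sign. Its $2J\ell$ letters have independent uniform indices in $[r]$.

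Reduce it from left to right using a stack. In each block, some initial letters cancel against the stack and all the others are pushed. The numbers of cancelling letters can be chosen in at most $(J+1)^{2\ell}$ ways. They determine which positions cancel each other and which survive.

The surviving letters spell $hg_1h^{-1}$ for some $h$. Fix $|h|$, in at most $J\ell+1$ ways. All positions outside $g_1$ are now arranged in pairs with equal indices, so they carry $J\ell-|g_1|/2$ free indices. There are at most $J\ell+2$ further cases.

- If $g_1$ is empty, or a proper power with a given period in $[J\ell]$, it carries at most $|g_1|/2$ free indices.
- If $g_1$ alternates, it contains at most one letter of each block, because survivors of one block are adjacent and have equal signs. Thus $|g_1|\le2\ell$, and $g_1$ carries at most $|g_1|\le|g_1|/2+\ell$ free indices.

Each combination of choices leaves at most $J\ell+\ell$ free indices, and so has probability at most $r^{-(J-1)\ell}$. A union bound gives (5).

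([4] *Interpolation*) This step follows [5]. Let $p(x)=\sum_{\ell=1}^qc_\ell x^\ell$ satisfy $0\le p\le1$ on $[0,1]$, and take $L=6Jq$. By (4) there is a rational function $R=P/Q$, with $\deg P\le D$, such that
$$R(1/n)=n^{-2}\,\mathbb E\operatorname{tr}p(H)\in[0,1]\qquad\text{for all integers }n\ge L.$$
Since $0<Q(1/n)\le1$, we also have $|P(1/n)|\le1$.

Let $I=[0,1/(4D^2)]$. Every point of $I$ lies within $1/(16D^4)$ of a point $1/n\in I$. Markov's inequality gives $\sup_I|P|\le1+\frac12\sup_I|P|$, so $\sup_I|P|\le2$. Applying it repeatedly gives $\sup_I|P^{(j)}|\le2(8D^4)^j$.

The power series of $1/Q$ has non-negative coefficients. They are dominated by those of $(1-D^2z)^{-1}$, because $(r+1)\sum_{i<L}i\le D^2$. Hence $(1/Q)^{(j)}=O(D^{2j})$ on $I$ for $j\le3$. The product rule now gives $\sup_I|R'''|=O(D^{12})$.

Expand $R$ to second order at $0$, using step [1]. For $n\ge4D^2$,
$$\mathbb E\operatorname{tr}p(H)=\sum_\ell c_\ell\,\mathbb E\Big[\big((n-1)^2-\delta\big)\mathbf 1\{G_\ell=1\}+\kappa(G_\ell)\mathbf 1\{G_\ell\ne1\}\Big]+O\Big(\frac{D^{12}}n\Big).$$
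By step [2], the bracket vanishes unless $G_\ell$ is exceptional, and its absolute value is at most $3n^2$. Therefore (5) gives
$$\mathbb E\operatorname{tr}p(H)\le Cq^2n^2\sum_\ell|c_\ell|\zeta^\ell+Cq^{12}/n.\tag{6}$$

([5] *A test polynomial*) Let $b=\lceil(2\zeta)^{-6}\rceil$ and $p_0(x)=1-(1-x^6)^b$. This polynomial increases from $0$ to $1$ on $[0,1]$. Since $b\zeta^6\le1/32$ and $b(4\zeta)^6\ge64$,
$$(1+\zeta^6)^b-1\le e^{1/32}-1\le e^{-3},\qquad p_0(4\zeta)\ge1-e^{-64}\ge e^{-1/4}.$$
The first quantity is the weighted coefficient sum $\sum_\ell|c_\ell|\zeta^\ell$ of $p_0$, and this sum is submultiplicative.

Take $p=p_0^{\lceil\log n\rceil}$. Its degree is $O(\log n)$, so $n\ge4D^2$ for large $n$. Its weighted coefficient sum is at most $n^{-3}$. By (6), $\mathbb E\operatorname{tr}p(H)\le C(\log n)^{12}/n$.

We always have $\operatorname{tr}p(H)\ge0$, and $\operatorname{tr}p(H)\ge(en)^{-1/4}$ when $\|H\|>4\zeta$. Hence
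$$\Pr(\|H\|>4\zeta)\le Cn^{-3/4}(\log n)^{12}=O(n^{-1/2}).$$
Small values of $n$ are absorbed in the constant. ∎

### B.2 From polynomial to exponential probability

We use Maurey's concentration inequality [12]. If $\mathcal A\subseteq S_n$ has uniform probability at least $1/2$, then a uniform permutation lies at Hamming distance at least $tn$ from $\mathcal A$ with probability at most $2e^{-t^2n/64}$.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and spectral norms of a matrix.

**Proof of Lemma 6.** Put $N=n-1$, $\sigma'=\gamma\sigma$ and $M=M_{\sigma,\sigma'}$. We control large singular values deterministically, and small ones by concentration.

([1] *A deterministic bound*) Suppose $\sigma$ and $\sigma'$ are both good. We claim that, for all $X,Y\in\mathcal H$,
$$|\langle Y,M^JX\rangle|\le\frac{\|X\|_1\|Y\|_1}N+\lambda\|X\|_2\|Y\|_2.\tag{7}$$
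The argument is a variant of Haagerup's Cauchy–Schwarz inequality for tensor products (see [15]). Take singular value decompositions $X=\sum_is_iu_iv_i^\top$ and $Y=\sum_jt_jp_jq_j^\top$. With $w$ uniform in $[r]^J$,
$$\langle Y,M^JX\rangle=\mathbb E_w\sum_{i,j}s_it_j\,(p_j^\top\sigma_wu_i)(q_j^\top\sigma'_wv_i).$$
By Cauchy–Schwarz, its square is at most
$$\Big(\mathbb E_w\sum_{i,j}s_it_j(p_j^\top\sigma_wu_i)^2\Big)\Big(\mathbb E_w\sum_{i,j}s_it_j(q_j^\top\sigma'_wv_i)^2\Big).$$
The first factor equals $\langle\tilde Y,M_{\sigma,\sigma}^J\tilde X\rangle$, where $\tilde X=\sum_is_iu_iu_i^\top$ and $\tilde Y=\sum_jt_jp_jp_j^\top$ lie in $\mathcal H$. We have $\operatorname{tr}\tilde X=\|X\|_1$ and $\|\tilde X\|_2=\|X\|_2$, and likewise for $\tilde Y$. Split both matrices along $\mathbb R\Pi\oplus\mathcal H_0$. As $\sigma$ is good, this bounds the first factor by the right side of (7). The second factor is bounded in the same way using $\sigma'$, which proves (7).

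([2] *Reduction to flat matrices*) Call $X\in\mathcal H$ *flat* if $\|X\|_2\le1$ and $\|X\|_\infty\le1/(\lambda\sqrt N)$. For every $\gamma\in S_n$ define
$$\Phi(\gamma)=\sup\{\langle Y,M_{\sigma,\gamma\sigma}^JX\rangle:X,Y\text{ flat}\}.$$
Let $X\in\mathcal H$ have $\|X\|_2\le1$. Its rank is at most $N$, so $\|X\|_1\le\sqrt N$. Splitting its singular values at $1/(\lambda\sqrt N)$ writes $X=X^\flat+X^\sharp$, where $X^\flat$ is flat, $\|X^\sharp\|_2\le1$ and $\|X^\sharp\|_1\le\lambda\sqrt N$. Split $Y$ in the same way. Then
$$\langle Y,M^JX\rangle=\langle Y,M^JX^\sharp\rangle+\langle Y^\sharp,M^JX^\flat\rangle+\langle Y^\flat,M^JX^\flat\rangle .$$
By (7), each of the first two terms is at most $2\lambda$. Hence
$$\|M^J\|\le4\lambda+\Phi(\gamma)\qquad\text{whenever }\gamma\sigma\text{ is good}.\tag{8}$$

([3] *Concentration*) Suppose $\gamma$ and $\tilde\gamma$ differ at $m$ points. For $w\in[r]^J$, the permutations $(\gamma\sigma)_w$ and $(\tilde\gamma\sigma)_w$ then differ at no more than $Jm$ points. Their difference $\Delta$ satisfies $\|\Delta\|_1\le2Jm$. For flat $X$ and $Y$,
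$$|\operatorname{tr}(Y^\top\sigma_wX\Delta^\top)|\le\|Y\|_\infty\|X\|_\infty\|\Delta\|_1\le\frac{4Jm}{\lambda^2n}.$$
The same bound therefore holds for $|\Phi(\gamma)-\Phi(\tilde\gamma)|$.

Since $\sigma$ is good, the set $\{\Phi\le\lambda\}$ has probability at least $1/2$. Maurey's inequality with $t=\lambda^3/(4J)$ gives $\Pr(\Phi>2\lambda)\le2e^{-cn}$. Combining this with (8) proves the lemma. ∎

### B.3 Bounding the learner

Fix $\tau$, and let $\mathcal G=\{\beta:\beta\tau\text{ is good}\}$.

**Proof of Lemma 7.** Let $l_\beta(x,w,y)=n\mathbf 1\{y=f_\beta(x,w)\}-1$, so that $\mathbb E_{f_\beta}\varphi-\mathbb E_0\varphi=\mathbb E_0[l_\beta\varphi]$. Put $\sigma=\beta\tau$ and $\sigma'=\beta'\tau$. By (1),
$$\chi(\beta,\beta'):=\mathbb E_0[l_\beta l_{\beta'}]=n\Pr_{x,w}(f_\beta=f_{\beta'})-1=\mathbb E_w\operatorname{tr}\big(\beta^{-1}\sigma_w\Pi\sigma_w'^\top\beta'\big)=\big\langle\Pi\beta\beta'^{-1},M_{\sigma,\sigma'}^k\Pi\big\rangle .$$
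Both $\Pi$ and $\Pi\beta\beta'^{-1}$ have Frobenius norm $\sqrt{n-1}$. Hence
$$|\chi(\beta,\beta')|\le n\,\|M^J_{\sigma,\sigma'}\|^{\lfloor k/J\rfloor}\le n.$$
We have $\sigma'=\gamma\sigma$ with $\gamma=\beta'\beta^{-1}$, which is uniform when $\beta'$ is. Also $(6\lambda)^{\lfloor k/J\rfloor}\le r^{J/2}r^{-(1/2-\varepsilon)k}$. Lemma 6 therefore gives
$$\mathbb E_{\beta'}\big[\mathbf 1_{\mathcal G}(\beta')\,|\chi(\beta,\beta')|\big]\le\Lambda\qquad\text{for every }\beta\in\mathcal G.\tag{9}$$

By summing over coordinates, it suffices to treat scalar $\varphi$. Let $a_\beta=\mathbf 1_{\mathcal G}(\beta)\,\mathbb E_0[l_\beta\varphi]$ and $S=\mathbb E_\beta a_\beta^2$. Then
$$S^2=\Big(\mathbb E_0\big[\varphi\,\mathbb E_\beta[a_\beta l_\beta]\big]\Big)^2\le\mathbb E_0\varphi^2\cdot\mathbb E_{\beta,\beta'}\big[a_\beta a_{\beta'}\chi(\beta,\beta')\big]\le\mathbb E_0\varphi^2\cdot\Lambda S .$$
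The last step uses $|a_\beta a_{\beta'}|\le\frac12(a_\beta^2+a_{\beta'}^2)$ on $\mathcal G\times\mathcal G$, the symmetry of $\chi$, and (9). Hence $S\le\Lambda\,\mathbb E_0\varphi^2$. ∎

**Proof of Theorem 8.** By Lemma 4 we may run the learner on $(\tau,f_\beta)$. Let $P_\beta$ be the joint law of its internal randomness and of the replies. Let $P_0$ be this law when each reply is centred at $\mathbb E_0\varphi_t$ instead. The law $P_0$ depends on $\tau$ but not on $\beta$.

The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\,\|\,P_\beta)=\frac1{2\nu^2}\sum_{t=1}^T\mathbb E_{P_0}\big\|\mathbb E_{f_\beta}\varphi_t-\mathbb E_0\varphi_t\big\|^2 .$$
By Lemma 7, $\mathbb E_\beta[\mathbf 1_{\mathcal G}\,\mathrm{KL}(P_0\|P_\beta)]\le B\Lambda/2$. The inequalities of Pinsker and Jensen then give
$$\mathbb E_\beta\big[\mathbf 1_{\mathcal G}\,\mathrm{TV}(P_0,P_\beta)\big]\le\tfrac12\sqrt{B\Lambda}.$$

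Next fix a predictor $h$, and let $\mathrm{acc}_\beta(h)$ be its accuracy against $f_\beta$. The function $\varphi=\sqrt n\,\mathbf 1\{y=h(x,w)\}$ has $\mathbb E_0\varphi^2=1$. Applying Lemma 7 to it gives
$$\mathbb E_\beta\big[\mathbf 1_{\mathcal G}\,\mathrm{acc}_\beta(h)\big]\le\frac1n+\sqrt{\Lambda/n}.$$
Under $P_0$ the output is independent of $\beta$, so it satisfies this bound too. Accuracy lies in $[0,1]$, so passing from $P_0$ to $P_\beta$ costs at most the total variation distance. After averaging over $\tau$, the expected accuracy is at most
$$\Pr(\beta\tau\text{ is not good})+\frac1n+\sqrt{\Lambda/n}+\tfrac12\sqrt{B\Lambda}.$$
The first term is $O(n^{-1/2})$. Substituting the value of $\Lambda$ proves the theorem. ∎

## C Proofs for Section 6 – Matching learners and tied embeddings

**Proof of Theorem 9.** We may assume that $n$ is large. Let $j=k\bmod2$.

([1] *The learner*) It makes one query for each $i\in\{j,j+2\}$. With $m=(k-i)/2$, the query is
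$$\varphi(x,w,y)=\begin{cases}r^{m/2}\,e_{(x,v,y)}&\text{if }w=uuv\text{ with }|u|=m,\ |v|=i,\\0&\text{otherwise,}\end{cases}$$
where the $e_{(x,v,y)}$ are standard basis vectors. A uniform word has the form $uuv$ with probability $r^{-m}$, so $\mathbb E_0\|\varphi\|^2=1$.

Let $Z_v(x)$ be the $y$ that maximises coordinate $(x,v,y)$ of the reply. It is almost surely unique. If some $Z_v$ is not a bijection, the learner outputs a uniformly random constant.

Otherwise, fix $v_0\in[r]^j$ and set $A_{ab}=Z_{v_0}^{-1}Z_{abv_0}$ for $a,b\in[r]$. Writing $v$ for the last $j$ letters of $w$, the learner outputs
$$h(x,w)=Z_v\,A_{w_{k-j-1}w_{k-j}}\cdots A_{w_1w_2}(x).$$
Relabelling the answers by $\pi$ replaces the tables $Z_v$ by $\pi Z_v$, jointly in law. This leaves each $A_{ab}$ unchanged and replaces $h$ by $\pi\circ h$. The learner is therefore answer-symmetric.

If $Z_v=\sigma_v$ for all $v$, then $A_{ab}=\sigma_b\sigma_a$ and $h=f^\sigma$. It remains to show that this is likely.

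([2] *Mixing on pairs*) Choose $J$ for $\varepsilon=1/4$, and suppose $\sigma$ is good. Let $V=\mathbf 1^\perp$. As a representation of $S_n$, the space $\mathbb R^n\otimes\mathbb R^n$ is the orthogonal sum of its two-dimensional invariant subspace, two copies of $V$, and $\mathcal H_0$.

The map $\xi\mapsto\Pi\operatorname{diag}(\xi)\Pi$ embeds $V$ equivariantly in $\mathcal H_0$, and multiplies all norms by $\sqrt{1-2/n}$. The contraction on $\mathcal H_0$ therefore also holds on $V$. For uniform $u\in[r]^m$ and uniform $\pi\in S_n$, it follows that
$$\|\mathbb E\,\sigma_u\otimes\sigma_u-\mathbb E\,\pi\otimes\pi\|\le\lambda^{\lfloor m/J\rfloor}\le Cr^{-m/4}\le C'n^{-5/2},$$
where we used $m\ge10\log_rn-3/2$.

The probability $\Pr(\sigma_u^2x=y)$ is a sum of $n$ entries of $\mathbb E\,\sigma_u\otimes\sigma_u$, one for each value of $\sigma_ux$. For large $n$ it is thus within $1/(4n)$ of $\Pr(\pi^2x=y)$. The latter equals $2/n$ if $y=x$, and is less than $1/n$ otherwise. Hence $\Pr(\sigma_v\sigma_u^2x=y)$ is maximised at $y=\sigma_vx$, with a gap of at least $1/(2n)$.

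([3] *Noise*) Coordinate $(x,v,y)$ of the reply has mean
$$r^{-m/2-i}\,n^{-1}\Pr(\sigma_v\sigma_u^2x=y).$$
The correct coordinate therefore leads by at least $\Delta=r^{-k/4-3}/(2n^2)$. Take $\nu^2=\Delta^2/(24\log n)$. Each of the at most $2r^3n^2$ noise coordinates reaches $\Delta/2$ in absolute value with probability at most $2n^{-3}$.

All tables are thus correct with probability at least $1-4r^3/n$ when $\sigma$ is good, and $\sigma$ is good with probability $1-O(n^{-1/2})$. The budget is $2/\nu^2=192\,r^6n^4\log n\cdot r^{k/2}$. ∎

**Proof of Corollary 10.** Since $\log n=o(k)$, polynomial factors in $n$ are $r^{o(k)}$. Theorem 9 then gives the upper bound, without using the facts.

For the lower bound, fix $\varepsilon$. Since $k=o(n)$, we eventually have $e^{-cn}\le r^{-k/2}$. By Theorem 8, constant accuracy requires $B\ge r^{(1/2-\varepsilon-o(1))k}$, even with the facts. Now let $\varepsilon\to0$. ∎

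**Proof of Proposition 11.** Let $E_0$ be the initial embedding, so that $E_0^\top E_0=I$. We show by induction that every iterate has the form
$$E=E_0(\alpha\Pi+I-\Pi),\qquad W_a=\omega\,E_0\sigma_a\Pi E_0^\top,\qquad\alpha\ge1,\quad\omega\ge0.$$
Initially $\alpha=1$ and $\omega=0$.

At such a point, the matrix of logits for relation $a$ is $E^\top W_aE=\alpha^2\omega\,\sigma_a\Pi$. Every correct label has the same softmax probability $p\in(0,1)$, and the wrong labels share the remainder equally. The gradient of the mean loss with respect to this matrix is therefore
$$K_a=-\mu\,\sigma_a\Pi,\qquad\mu=\frac{1-p}{r(n-1)}>0 .$$
Since $\Pi$ commutes with permutations, the chain rule gives
$$\nabla_{W_a}=EK_aE^\top=-\mu\alpha^2E_0\sigma_a\Pi E_0^\top,\qquad\nabla_E=\sum_a\big(W_aEK_a^\top+W_a^\top EK_a\big)=-2r\mu\omega\alpha\,E_0\Pi .$$
A step of size $\eta>0$ thus preserves the form. It increases $\omega$ by $\eta\mu\alpha^2>0$ and $\alpha$ by $2\eta r\mu\omega\alpha\ge0$. In particular, $\omega>0$ from the first step onwards.

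The logits for a question $(x,w)$ of length $k$ are then $\alpha^2\omega^k\big(e_{\sigma_w(x)}-\frac1n\mathbf 1\big)$. Their unique maximum is at $\sigma_w(x)$. ∎
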